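# Hierarchical Hubbing under Laminar Hose Uncertainty: Optimal among Parity-Consistent Routings and within a Factor e of Any Single-Path Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study robust design of an undirected network with oblivious single-path routing, when the traffic leaving each set of a laminar family of terminals is bounded from above. We prove that hierarchical hubbing is exactly optimal among parity-consistent routings, those in which the routes among any three terminals use every edge an even number of times. We also prove that it costs at most $\mathrm e\approx2.718$ times as much as any single-path routing. The best published factor for arbitrary bounds is 8. Both results come from a theorem on matchings: the odd subsets of a finite metric space can be mapped to probability distributions on their own points, so that the transportation distance between two images is at most the minimum weight of a perfect matching on the symmetric difference.

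**Keywords** robust network design, hose model, laminar family, VPN theorem, T-joins.

## 1 Introduction

We are given a connected undirected graph $G=(V,E)$, a cost $c_f>0$ per unit of capacity on each edge $f$, and a set $N\subseteq V$ of at least two terminals. Let $d$ be the shortest path metric of $G$. For $J\subseteq E$, let $\partial J$ be the set of vertices of odd degree in $J$.

A *template* $P$ gives each unordered pair of terminals a route $P_{ij}\subseteq E$ with $\partial P_{ij}=\{i,j\}$. Such a route is a path, possibly with extra cycles, and deleting these cycles never increases the cost defined below. We set $P_{ii}=\emptyset$. The demand vector $D$ is only known to lie in a set $U$, so the problem is

$$OPT=\min_P\ \sum_{f\in E}c_f\,u_f(P),\qquad\text{where } u_f(P)=\max_{D\in U}\sum_{ij:\,f\in P_{ij}}D_{ij}.$$

Let $N_k$, $k\in K$, be a laminar family of distinct nonempty proper subsets of $N$ that includes all singletons, and let $\Lambda_k>0$. Write $K_{ij}$ for the set of $k$ such that $N_k$ contains exactly one of $i$ and $j$. The *laminar hose* set $U$ consists of all $D\ge0$ with

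$$\sum_{ij:\,k\in K_{ij}}D_{ij}\le\Lambda_k\qquad k\in K.$$

With singletons only, this is the hose model. Larger sets express that a site or a region exchanges less traffic with the outside than its terminals could in total.

Yaman [14] showed that, for uncertain item weights, bounds on a laminar family require the same number $2^m$ of nominal problems as the bounds on a partition studied by Goerigk and Lendl [7]. She named the hose model as the counterpart of these sets in network design. We ask how much of the structure of the hose model survives under a laminar family.

Add an index $0$ with $N_0=N$, and let $p(k)$ be the index of the smallest set properly containing $N_k$. This defines a tree $T$ with root $0$, whose leaves we identify with the terminals. A *hierarchical hubbing* places each node $k$ of $T$ at a vertex $z_k\in V$, with $z_i=i$ for $i\in N$. It reserves $\Lambda_k$ units of capacity on a path $Q_k$ from $z_k$ to $z_{p(k)}$. The cheapest one costs

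$$HUB=\min_z\ \sum_{k\in K}\Lambda_k\,d(z_k,z_{p(k)}),$$

and dynamic programming on $T$ finds it in polynomial time. Taking $P_{ij}$ to be the symmetric difference of the paths $Q_k$, $k\in K_{ij}$, shows that $OPT\le HUB$.

For the hose model, $OPT=HUB$ by the VPN theorem of Goyal, Olver and Shepherd [9]. The generalized VPN conjecture of Olver and Shepherd [11, 12] asks for the same equality for every laminar family. The following example shows that some restriction is needed, and suggests one.

▶ **Example.** Let $N_1$ and $N_2$ each consist of two left and two right terminals. Join the left terminals to a vertex $l$ and the right ones to a vertex $r$, at cost 1. For $k=1,2$, join the terminals of $N_k$ to a vertex $a_k$ at cost 40, and join $a_k$ to a vertex $h$ at cost 20. Add a vertex $s$ and edges $hl$, $sl$, $sr$ of costs 40, 50, 30. The vertices $l$ and $s$ are also terminals. The bounds are $M^3$ for each terminal of $N_1\cup N_2$, $M^2$ for $N_1$ and $N_2$, $M$ for $l$, and 1 for $s$.

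For large $M$, an optimal hubbing minimizes the coefficients of $M^3$, $M^2$ and $M$ in turn. This forces $z_k=a_k$ for $k=1,2$, then $z_0\in\{a_1,h,a_2\}$, and finally $z_0=h$. Terminal $s$ then pays $d(s,h)=90$. Routing its traffic instead on the tree formed by $sl$, $sr$ and the eight unit edges costs 88. In this cheaper template, the routes among $s$, a left terminal and a right terminal of $N_1$ form a cycle.

Call a template *parity-consistent* if $P_{ij}\triangle P_{jl}\triangle P_{il}=\emptyset$ for all terminals $i,j,l$. The template of a hubbing has this property, but the class is much larger. Choose arbitrary paths $J_i$ from one terminal to the others, crossing and overlapping in any way, and set $P_{ij}=J_i\triangle J_j$.

Our first result is that the conjecture holds exactly on this class. The second bounds the loss against all templates.

▶ **Theorem 1.** *For every graph and every laminar hose set, the minimum cost of a parity-consistent template equals $HUB$.*

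▶ **Theorem 2.** *For every graph and every laminar hose set, $HUB\le \mathrm e\cdot OPT$.*

Both theorems extend to zero costs and zero bounds by continuity. Both also hold edge by edge for a random hubbing that does not depend on $c$ (Corollary 11).

The common tool concerns an arbitrary finite metric space $(V,d)$. For $Q\subseteq V$ of even cardinality, let $\tau(Q)$ be the minimum weight of a perfect matching of $Q$. For $b\in\mathbb R^V$ with zero sum, let $\|b\|$ be the minimum cost of a transshipment with supplies $b$ and unit costs $d$. This is a norm. For probability distributions, $\|\mu-\mu'\|$ is the minimum of $\mathbb E\,d(v,v')$ over all couplings of $v\sim\mu$ and $v'\sim\mu'$.

▶ **Theorem 3.** *In a finite metric space, one can assign to each set $S$ of odd cardinality a probability distribution $\mu_S$ on $S$ such that, for all odd sets $S$ and $S'$,*

$$\|\mu_S-\mu_{S'}\|\le\tau(S\triangle S').$$

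Section 2 discusses earlier work and dualizes the capacities. Section 3 proves Theorem 3, and Section 4 derives Theorems 1 and 2. Section 5 lists what remains open.

## 2 Related results and a dual formulation

The hose model is due to Fingerhut et al. [5] and Duffield et al. [3]. Altın et al. [1] combine it with bounds on individual demands.

Olver and Shepherd [12] introduced the laminar version under the name of tree demands. They proved $HUB\le8\,OPT$, and a factor 2 when all bounds equal one. To our knowledge, 8 is the best published factor for arbitrary bounds. Fréchette et al. [6] study hubbings along other trees, and Olver [11] proved that for tree demands no such hubbing is cheaper than $HUB$. Theorem 1 extends this optimality from hubbings to all parity-consistent templates.

The proof of the VPN theorem has two steps. The first, which goes back to Grandoni et al. [10], reroutes all traffic through the paths of a random terminal. The second is the T-join inequality of [9]: one odd set $S$ can be replaced by a vertex $v$ without increasing the total distance to the terminals, where the distance from $S$ to $i$ is $\tau(S\triangle\{i\})$.

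Taking $S'=\{i\}$ in Theorem 3 and averaging gives this inequality. What is new is that all odd sets are replaced at once and the distances *between* them do not increase. This is what allows several hubs.

Our construction uses the dual solutions of Edmonds' matching algorithm [4]. Their uniqueness in Lemma 6 is in the spirit of Sebő's structure theorem for T-joins [13]. In the proof of Theorem 2, the symmetrization refines the random terminal argument of [9, 10], and geometric thresholds with a random offset are a standard device, see for instance [8].

The value $u_f(P)$ is the optimum of a feasible and bounded linear program. By duality, there are vectors $\sigma_k\in\mathbb R^E_+$, $k\in K$, with

$$u_f(P)=\sum_{k\in K}\Lambda_k\sigma_{kf}\qquad f\in E,\tag{1}$$

$$\sum_{k\in K_{ij}}\sigma_{kf}\ge1\qquad i,j\in N,\ f\in P_{ij}.\tag{2}$$

Viewing $c$ as a row vector, the cost of $P$ is therefore $\sum_k\Lambda_k\,c\sigma_k$.

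## 3 Proof of Theorem 3

The proof is a sequence of lemmas. A *configuration* is a family $\xi=(\xi_i)_{i\in I}$ of probability distributions on $V$, repetitions allowed, with $|I|$ odd. Put $w_{ij}=\|\xi_i-\xi_j\|$. A *blossom system* for $\xi$ consists of the following.

- A laminar family $\mathcal B$ of subsets of $I$ that contains $I$ and all singletons. The *children* of $B\in\mathcal B$ are the maximal members of $\mathcal B$ properly contained in $B$. Each non-singleton has an odd number of children, at least three.
- For each non-singleton $B$, a cyclic order $B_0,\dots,B_{2h}$ of its children. For every two consecutive children there is a *link*, which is a pair with one element in each.
- Numbers $y_B\ge0$, $B\in\mathcal B$, such that for all $i\neq j$,

$$s_{ij}:=\sum_{B:\,|B\cap\{i,j\}|=1}y_B\le w_{ij},\quad\text{with equality if } ij \text{ is a link}.\tag{3}$$

The first two items form the *type* of the system. Every $B\in\mathcal B$ has odd cardinality and is connected by the links inside it. The value $y_I$ plays no role.

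▶ **Lemma 4.** *Every configuration has a blossom system.*

**Proof.** Run Edmonds' algorithm for minimum-weight perfect matching on the complete graph on $I$, in the form given in [2, Section 5.3]. The algorithm maintains a laminar family obtained by shrinking odd cycles of tight edges. It also maintains dual values that satisfy (3), with the cycle edges as links, and that are nonnegative on non-singletons.

As $|I|$ is odd, the algorithm stops with an alternating tree in the shrunken graph such that every edge at an even node ends at an odd node. The shrunken graph is complete, so the tree has only one even node. It then has no odd node, and the even node has no neighbor. Hence all of $I$ has been shrunk.

It remains to check the signs on singletons. If $|I|>1$, then $i$ has links $iv$ and $iv'$ to two different siblings of $\{i\}$. So $w_{iv}+w_{iv'}=2y_{\{i\}}+s_{vv'}\le2y_{\{i\}}+w_{vv'}$, and the triangle inequality gives $y_{\{i\}}\ge0$. ◀

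Given a blossom system, let $Y_B=\sum_{A\subseteq B}y_A$ and $Z_B=Y_B-y_B$, where sums over sets range over $\mathcal B$. For a non-singleton, $Z_B=\sum_tY_{B_t}$. Define $\nu_{\{i\}}=\xi_i$ and, for a non-singleton $B$ with $Z_B>0$,

$$\nu_B=\sum_{t=0}^{2h}\frac{Y_{B_t}}{Z_B}\,\nu_{B_t}.\tag{4}$$

If $Z_B=0$, all links inside $B$ have weight zero. The $\xi_i$, $i\in B$, then coincide, and $\nu_B$ is defined as their common value.

For three points of the Euclidean plane, the weights in (4) are the barycentric coordinates of the Nagel point of the triangle.

▶ **Lemma 5.** *Let $B\in\mathcal B$, let $u\in B$, and put $m(B,u)=\sum_{A\subseteq B,\,u\notin A}y_A$. The following hold, where statements about children refer to a non-singleton $B$.*

*(a) The set $B\setminus\{u\}$ has a perfect matching of weight $m(B,u)$ that depends only on the type.*

*(b) For each $t$, the set $B_t\cup B_{t+1}$ has a perfect matching of weight $Y_{B_t}+Y_{B_{t+1}}$ that depends only on the type.*

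*(c) We have $\|\nu_B-\xi_u\|\le m(B,u)$ and, for each $t$,*

$$\|\nu_{B_t}-\nu_{B_{t+1}}\|\le Y_{B_t}+Y_{B_{t+1}},\qquad\|\nu_B-\nu_{B_t}\|\le Z_B-Y_{B_t}.\tag{5}$$

**Proof.** We use induction on $|B|$. Singletons are trivial. Number the children so that $u\in B_0$.

(a) Take the links between $B_1$ and $B_2$, between $B_3$ and $B_4$, and so on. Each child now has exactly one element that is either $u$ or covered by these links. Match its other elements recursively. By induction, a set $A\subseteq B$ of $\mathcal B$ is left by exactly one pair of this matching if $u\notin A$, and by none otherwise. All pairs are links, so (3) gives the weight $m(B,u)$.

(b) Let $vv'$ be the link with $v\in B_t$ and $v'\in B_{t+1}$. Add it to the matchings of $B_t\setminus\{v\}$ and $B_{t+1}\setminus\{v'\}$ from (a). By (3),

$$m(B_t,v)+w_{vv'}+m(B_{t+1},v')=Y_{B_t}+Y_{B_{t+1}}.$$

(c) The case $Z_B=0$ is trivial. Otherwise, the last identity, the induction hypothesis and the triangle inequality give the first bound in (5). These bounds add up to $2Z_B$ around the cycle, so any two of the distributions $\nu_{B_t}$ are within distance $Z_B$. By (4),

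$$\|\nu_B-\nu_{B_t}\|\le\sum_{t'\ne t}\frac{Y_{B_{t'}}}{Z_B}\,Z_B=Z_B-Y_{B_t}.$$

Finally, $\|\nu_B-\xi_u\|\le Z_B-Y_{B_0}+m(B_0,u)=m(B,u)$. ◀

▶ **Lemma 6.** *The distribution $\nu_I$ does not depend on the blossom system.*

**Proof.** Assume $|I|>1$ and set $y_I=0$. Let $o_{ij}=\sum_{B\ni i,j}y_B$, allowing $i=j$. We first show that these numbers are determined by $w$.

Let $\pi_i$ be the minimum weight of a perfect matching of $I\setminus\{i\}$. Any such matching leaves every $B\in\mathcal B$ with $i\notin B$, since $|B|$ is odd. Together with (3) and Lemma 5(a), this gives $\pi_i=Y_I-o_{ii}$. Since $s_{ij}=o_{ii}+o_{jj}-2o_{ij}$, we get

$$\pi_i+\pi_j+w_{ij}\ge2(Y_I-o_{ij}),\quad\text{with equality for links}.$$

Laminarity gives $o_{ij}\ge\min\{o_{il},o_{lj}\}$. Also, distinct $i$ and $j$ are joined by a path of links inside the smallest member of $\mathcal B$ containing both, and each link $uv$ on this path has $o_{uv}\ge o_{ij}$. Hence $2(Y_I-o_{ij})$ is the minimum, over all paths from $i$ to $j$ in the complete graph on $I$, of the largest value of $\pi_u+\pi_v+w_{uv}$ on an edge of the path. So all differences $Y_I-o_{ij}$ are determined by $w$. As $\min_{i,j}o_{ij}=0$, so are the $o_{ij}$.

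As $\theta$ runs through $[0,o_{ii})$, the set $\{j:o_{ij}>\theta\}$ equals each $B\in\mathcal B$ containing $i$ for an interval of length $y_B$. Thus the sets with $y_B>0$ and their values are determined.

These data determine $\nu_I$. Indeed, if $y_A=0$, then $Y_A\nu_A$ is the sum of the corresponding terms for the children of $A$, or zero if $A$ is a singleton. So in (4) we may replace the children of $B$ by the maximal proper subsets of $B$ that have a positive value. ◀

From now on we write $\nu(\xi)$ for $\nu_I$.

▶ **Lemma 7.** *Adding two equal members to a configuration does not change $\nu(\xi)$.*

**Proof.** Let $a,b\notin I$ be the new indices, with $\xi_a=\xi_b$. Take a blossom system on $I$ with $y_I\ge\max_jw_{aj}$, and put $o_j=\sum_{B\ni j}y_B$. Choose $i\in I$ to maximize $\kappa=o_i-w_{ai}$. Let $C$ be the smallest member of $\mathcal B$ containing $i$ with $\sum_{i\in B\subseteq C}y_B\ge w_{ai}$.

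Decrease $y_C$ until this sum equals $w_{ai}$, and give the amount removed to a new set $C'=C\cup\{a,b\}$. Its children are $C$, $\{a\}$ and $\{b\}$, its links are $ia$, $ab$ and $bi$, and $y_{\{a\}}=y_{\{b\}}=0$. Add $a$ and $b$ to all old sets that properly contain $C$.

We check (3). The old values $s_{jl}$ are unchanged, the new links are tight, and the sets containing $a$ have total value $\kappa$.

- For $j\in C$, we have $s_{aj}=o_j-\kappa\le w_{aj}$ by the choice of $i$.
- For $j\in I\setminus C$, we have $s_{aj}=s_{ij}-w_{ai}\le w_{ij}-w_{ai}\le w_{aj}$.

The same holds for $b$, so the result is a blossom system. In it, $Y_{C'}$ equals the old $Y_C$ and $\nu_{C'}=\nu_C$. The distributions of all larger sets are therefore unchanged. ◀

Let $\delta_v$ denote the point mass at $v$.

▶ **Lemma 8.** *In a configuration of point masses, replacing one member $\delta_v$ by $\delta_{v'}$ changes $\nu(\xi)$ by at most $d(v,v')$ in norm.*

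**Proof.** Let $a$ be the index of this member, let $\epsilon=d(v,v')$, and put $\xi_a=(1-\theta)\delta_v+\theta\delta_{v'}$ for $\theta\in[0,1]$. The other members are point masses, so each $w_{aj}$ is affine in $\theta$, with slope at most $\epsilon$ in absolute value. The other weights are constant.

Fix a type and set $y_I=0$. The pairs $(\theta,y)$ for which this type gives a blossom system form a polyhedron. By Lemma 5(b), each sum $Y_{B_t}+Y_{B_{t+1}}$ is the weight of a fixed matching. The cycles are odd, so these equations determine $y$ as an affine function of $\theta$. The type is therefore valid on a closed, possibly empty, interval of $\theta$.

By Lemma 4, finitely many such intervals cover $[0,1]$. By Lemma 6, it suffices to show that $\nu_I$ is $\epsilon$-Lipschitz on each of them. Fix one of positive length.

Each $\nu_B$ is continuous on this interval. This follows by induction from (4) where $Z_B>0$. Where $Z_B=0$, it holds because $\nu_B$ is always a convex combination of the $\xi_i$, $i\in B$, and these coincide at that point. Moreover, $Z_B$ is affine and nonnegative, so it is either identically zero or positive in the interior. Hence $\nu_B$ is differentiable in the interior.

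If $a\notin B$, then $\nu_B$ is constant by Lemma 5(b). For $a\in B$, we prove $\|\dot\nu_B\|\le\epsilon$ by induction on $|B|$. If $B=\{a\}$ or $Z_B\equiv0$, then $\nu_B=\xi_a$ and the claim holds.

Otherwise, number the children so that $a\in B_0$, and abbreviate $Y_t=Y_{B_t}$, $\nu_t=\nu_{B_t}$ and $Z=Z_B$. A matching has at most one pair containing $a$, so Lemma 5(b) gives

$$|\dot Y_0+\dot Y_1|\le\epsilon,\qquad|\dot Y_{2h}+\dot Y_0|\le\epsilon,\qquad\dot Y_t+\dot Y_{t+1}=0\quad(1\le t<2h).$$

With $\gamma=\dot Y_1$, we get $\dot Y_t=(-1)^{t-1}\gamma$ for $t\ge1$. It follows that $\dot Z=\dot Y_0$ and $|\dot Y_0|+|\gamma|\le\epsilon$. Differentiating $Z\nu_B=\sum_tY_t\nu_t$ yields

$$Z\dot\nu_B=Y_0\dot\nu_0+\dot Y_0(\nu_0-\nu_B)+\gamma\sum_{j=1}^h(\nu_{2j-1}-\nu_{2j}).$$

By (5), both $\nu_0-\nu_B$ and the last sum have norm at most $Z-Y_0$. Using the induction hypothesis for $B_0$,

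$$Z\|\dot\nu_B\|\le Y_0\epsilon+(|\dot Y_0|+|\gamma|)(Z-Y_0)\le Z\epsilon.\qquad ◀$$

**Proof of Theorem 3.** Let $\mu_S=\nu((\delta_v)_{v\in S})$, which is a distribution on $S$. By the triangle inequality along an optimal matching of $S\triangle S'$, it suffices to treat the case $S\triangle S'=\{v,v'\}$.

Add two copies of $\delta_v$ to the configuration of $S$, and replace one of them by $\delta_{v'}$. The result is the configuration of $S'$ with at most two pairs of equal members added. Lemmas 7 and 8 give $\|\mu_S-\mu_{S'}\|\le d(v,v')$. ◀

## 4 Proofs of Theorems 1 and 2

An edge set $J$ contains edge-disjoint paths that pair up the vertices of $\partial J$. So Theorem 3, applied to the metric of $G$, gives

$$\|\mu_S-\mu_{S'}\|\le c(J)\quad\text{whenever } S\triangle S'=\partial J.\tag{6}$$

The next lemma is the standard gluing of couplings along a tree.

▶ **Lemma 9.** *Let $\eta_k$ be a distribution on $V$ for each node $k$ of $T$, with $\eta_i=\delta_i$ for $i\in N$. Then $HUB\le\sum_{k\in K}\Lambda_k\|\eta_k-\eta_{p(k)}\|$.*

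**Proof.** Draw $z_0$ from $\eta_0$. Going down the tree, draw $z_k$ given $z_{p(k)}$ according to an optimal coupling of $\eta_k$ and $\eta_{p(k)}$. The right-hand side is the expected cost of this hubbing. ◀

**Proof of Theorem 1.** The template of an optimal hubbing is parity-consistent and costs at most $HUB$. For the converse, let $P$ be parity-consistent. Fix a terminal $r$ and put $J_i=P_{ri}$, so that $P_{ij}=J_i\triangle J_j$.

An edge $f$ is used exactly by the pairs that have one terminal in $A_f=\{i:f\in J_i\}$. Hence $u_f(P)$ is the maximum flow from $A_f$ to $N\setminus A_f$ in $T$, where the edge between $k$ and $p(k)$ has capacity $\Lambda_k$. Let $C_f$ be the source side of a minimum cut, so that $C_f\cap N=A_f$.

For each node $k$ of $T$, put $J_k=\{f:k\in C_f\}$. On the leaves this agrees with the earlier definition. The sets $S_k=\{r\}\triangle\partial J_k$ are odd, and $S_i=\{i\}$ for $i\in N$. By Lemma 9 with $\eta_k=\mu_{S_k}$ and by (6),

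$$HUB\le\sum_{k\in K}\Lambda_k\,c(J_k\triangle J_{p(k)})=\sum_{f\in E}c_f\,u_f(P).\qquad ◀$$

Now let $P$ be an arbitrary template. For $i\in N$ and $x\in\mathbb R^E_+$, let $J$ contain each edge $f$ independently with probability $\min\{x_f,1\}$, and define

$$\varphi(i,x)=\mathbb E\,[\mu_{\{i\}\triangle\partial J}].$$

Note that $\varphi(i,0)=\delta_i$.

▶ **Lemma 10.** *Let $i,i'\in N$, possibly equal. Let $0\le x\le s$ and $0\le x'\le s'$ be vectors in $\mathbb R^E$ with $s_f+s'_f\ge1$ for all $f\in P_{ii'}$. Then*

$$\|\varphi(i,s-x)-\varphi(i',x')\|+\|\varphi(i',s'-x')-\varphi(i,x)\|\le c(s+s').$$

**Proof.** We first show that, for all $a,b\in\mathbb R^E_+$,

$$\|\varphi(i,a)-\varphi(i',b)\|\le\sum_{f\notin P_{ii'}}c_f|a_f-b_f|+\sum_{f\in P_{ii'}}c_f|a_f+b_f-1|.\tag{7}$$

Truncating $a$ and $b$ at 1 preserves the left side and does not increase the right side, so assume $a,b\le1$. Couple the two random sets $J$ and $J'$ using independent uniform variables $t_f\in[0,1]$. Put $f\in J$ if $t_f\le a_f$. For $f\notin P_{ii'}$, put $f\in J'$ if $t_f\le b_f$. For $f\in P_{ii'}$, put $f\in J'$ if $t_f>1-b_f$.

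The symmetric difference of the two odd sets is $\partial(P_{ii'}\triangle J\triangle J')$. The expected cost of $P_{ii'}\triangle J\triangle J'$ is the right side of (7). So (7) follows from (6) and the convexity of the norm.

Apply (7) to both terms in the lemma and fix an edge $f$.

- If $f\notin P_{ii'}$, the coefficient of $c_f$ is $|s_f-\alpha|+|s'_f-\alpha|$, where $\alpha=x_f+x'_f\in[0,s_f+s'_f]$.
- If $f\in P_{ii'}$, it is $|s_f-\alpha-1|+|s'_f+\alpha-1|$, where $\alpha=x_f-x'_f\in[-s'_f,s_f]$.

In each case the coefficient is convex in $\alpha$ and equals $s_f+s'_f$ at both ends of the range. The second case uses $s_f+s'_f\ge1$. ◀

**Proof of Theorem 2.** For a non-leaf $k$ of $T$, let $\Lambda_k^+$ be the sum of the bounds of its children.

*Normalization.* We may assume $\Lambda_k\le\Lambda_k^+$ for all non-leaves $k\in K$. To see this, go up the tree and replace $\Lambda_k$ by $\min\{\Lambda_k,\Lambda_k^+\}$. This does not change $U$. Given a hubbing for the new bounds, go down the tree and move $z_k$ to $z_{p(k)}$ whenever $\Lambda_k$ was reduced. By the triangle inequality, no move increases the cost under the new bounds. The final hubbing has the same cost under the old and the new bounds.

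Let $P$ be an optimal template, and let $\sigma$ satisfy (1) and (2).

*Levels.* Put $q_0=1$ and $q_k=q_{p(k)}\Lambda_k/\Lambda^+_{p(k)}$ for $k\in K$. Then $q_k=\sum_{i\in N_k}q_i$. Let $\omega_0=0$ and $\omega_k=\Lambda_k/q_k$ for $k\in K$. Let $\omega_k^+=\Lambda_k^+/q_k$ for non-leaves and $\omega_k^+=\infty$ for leaves. We have $\omega_k=\omega^+_{p(k)}$ and $\omega_k\le\omega_k^+$, so the intervals $[\omega_k,\omega_k^+)$ along any root-to-leaf path partition $[0,\infty)$.

Draw $\theta$ uniformly from $[0,1)$. For $j\in\mathbb Z$, set

$$g_j=\mathrm e^{j+\theta},\qquad L_j=\{k:\omega_k\le g_j<\omega_k^+\}.$$

The sets $N_k$, $k\in L_j$, partition $N$, and the partition given by $L_{j+1}$ refines the one given by $L_j$.

*Distributions.* For $i\in N$, let

$$s_i^j=\sum_{k\in K:\ i\in N_k,\ \omega_k>g_j}\sigma_k .$$

This is the sum of $\sigma$ along the path of $T$ from $i$ up to its node in $L_j$. It is nonincreasing in $j$ and vanishes for large $j$. If $i,i'\in N_k$ with $k\in L_j$, then (2) shows that $s_i^j+s_{i'}^j$ is at least 1 on every edge of $P_{ii'}$.

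Set $x_i^j=0$ whenever $s_i^j=0$, and otherwise define $x_i^j=s_i^j-x_i^{j+1}$. By downward induction, $0\le x_i^j\le s_i^j$, and the recursion holds for all $j$. In particular, $0\le x_i^{j+1}\le s_i^j$. For $k\in L_j$, define

$$\psi_k^j=\sum_{i\in N_k}\frac{q_i}{q_k}\,\varphi(i,x_i^j).$$

For $l\in L_{j+1}$, let $\rho_l^{j+1}=\|\psi_l^{j+1}-\psi_k^j\|$, where $k$ is the node of $L_j$ with $N_l\subseteq N_k$.

Fix $k\in L_j$. By convexity, and then by Lemma 10 applied to the terms $(i,i')$ and $(i',i)$ together,

$$\sum_{l\in L_{j+1}:\,N_l\subseteq N_k}q_l\rho_l^{j+1}\le\frac1{q_k}\sum_{i,i'\in N_k}q_iq_{i'}\big\|\varphi(i,s_i^j-x_i^{j+1})-\varphi(i',x_{i'}^{j+1})\big\|\le\sum_{i\in N_k}q_i\,cs_i^j.$$

Summing over $k\in L_j$ gives

$$\sum_{l\in L_{j+1}}q_l\rho_l^{j+1}\le\sum_{k\in K:\ \omega_k>g_j}q_k\,c\sigma_k.\tag{8}$$

*The hubbing.* For a non-leaf $k$, let $j(k)$ be the largest $j$ with $g_j<\omega_k^+$. For a leaf $k$, let it be the smallest $j$ with $g_j\ge\omega_k$. In both cases some $k'\in L_{j(k)}$ has $N_k\subseteq N_{k'}$, and we put $\eta_k=\psi_{k'}^{j(k)}$. For a leaf $i$ we have $k'=i$ and $s_i^{j(i)}=0$, so $\eta_i=\delta_i$.

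Let $k\in K$. If $j(k)=j(p(k))$, then $\eta_k=\eta_{p(k)}$. Otherwise, for every $j$ with $j(p(k))<j\le j(k)$, we have $k\in L_j$ and hence $\Lambda_k=\omega_kq_k\le g_jq_k$. In both cases the triangle inequality gives

$$\Lambda_k\|\eta_k-\eta_{p(k)}\|\le\sum_{j:\,k\in L_j}g_jq_k\rho_k^j.$$

Lemma 9 and (8) now show that, for every $\theta$,

$$HUB\le\sum_{k\in K}q_k\,c\sigma_k\sum_{j:\,g_j<\omega_k}g_{j+1}.$$

The expectation of the inner sum over $\theta$ is $\mathrm e\int_{-\infty}^{\ln\omega_k}\mathrm e^t\,dt=\mathrm e\,\omega_k$. Since $q_k\omega_k=\Lambda_k$, we conclude from (1) that

$$HUB\le\mathrm e\sum_{k\in K}\Lambda_k\,c\sigma_k=\mathrm e\cdot OPT.\qquad ◀$$

▶ **Corollary 11.** *For every template $P$ there is a random hierarchical hubbing, independent of $c$, whose expected capacity on each edge $f$ is at most $\mathrm e\,u_f(P)$. If $P$ is parity-consistent, the factor $\mathrm e$ can be replaced by 1.*

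**Proof.** There are finitely many hubbings, since there are finitely many placements and paths $Q_k$. Suppose that no convex combination of their capacity vectors is at most $\mathrm e\,u(P)$. By separation, some $c\ge0$ makes every hubbing cost more than $\mathrm e\,cu(P)$, and by a small perturbation we may take $c>0$. This contradicts Theorem 2. The second statement follows in the same way from Theorem 1. ◀

## 5 Concluding Remarks

When the family consists of singletons, one level suffices. Lemmas 9 and 10, with $x=x'=0$ and $\eta_0=\sum_iq_i\varphi(i,\sigma_i)$, then give $HUB\le OPT$. So the same argument recovers the VPN theorem.

We do not know whether $\mathrm e$ is the best constant in Theorem 2. The example only shows that the best constant exceeds 1, and for unit bounds the factor 2 of [12] remains stronger.

Our results compare hubbing with single-path templates and use upper bounds only. Multipath routing, and lower bounds on the aggregate traffic in the spirit of [14], are natural next questions.
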